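# Optimal nonparametric estimation of exact consumer surplus averaged over heterogeneous tastes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how precisely one can estimate the exact consumer surplus from a change in one price, at one fixed income, when it is averaged over a scalar, continuously distributed unobserved taste. Different consumers follow different compensated income paths. These paths fill a two-dimensional fan, which makes the average easier to estimate than the surplus of a given consumer.

We treat two models in which demand has Hölder smoothness $s$. The first is the additive instrumental variable model, with a smooth taste density, an unknown operator with degree of ill-posedness $a>0$, and $s(s-2)>a$. Its minimax rate is $n^{-(s+1)/(2s+2a+2)}$, a gain of exactly one derivative over demand. The second is nonseparable and monotone in the taste, with price and income exogenous given $d$ observed controls, and $s>2+d/2$. Its minimax rate is $\sqrt{\log n/n}$ for every $d$. We find its exact local asymptotic minimax risk and construct an asymptotically normal estimator that attains it. In neither model can the Marshallian approximation be estimated faster than $n^{-s/(2s+1)}$.

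Keywords: Exact consumer surplus, unobserved heterogeneity, nonparametric instrumental regression, minimax risk

JEL classifications: Primary C14; secondary C26, D12

## 1 Introduction

This paper asks how accurately the welfare cost of a price change can be learned from a cross-section when demand is nonparametric. For a consumer with demand $q$ and income $y$, and a price that moves from $p$ to $p^1$, Hausman (1981) obtains the exact consumer surplus from

$$S_y'(p)=-q(p,y-S_y(p)),\qquad S_y(p^1)=0. \tag{1.1}$$

Hausman and Newey (1995) and Vanhems (2006) insert a nonparametric regression into (1.1). Vanhems (2010) lets price be endogenous, inserts the estimator of Hall and Horowitz (2005), and argues that solving the equation improves the rate of convergence. Her rate comes without a lower bound. It also rests on a condition, her (4.3), that in effect holds income constant along the path of integration. Chen and Christensen (2018) develop pointwise and uniform inference for the same parameter. All of these papers solve (1.1) once, for a representative consumer.

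The residual of a demand equation, however, reflects differences in tastes (Brown and Walker (1989)), and policy evaluation calls for the mean of the individual surpluses. Hoderlein and Vanhems (2018) identify the distribution of surplus when demand is monotone in a scalar taste, and study an estimator based on quantile regression. For unrestricted heterogeneity, Hausman and Newey (2016) bound the mean and Maes and Malhotra (2023) approximate it.

One might expect a mean at a fixed income to behave like a partial mean (Newey (1994)). With one regressor held fixed, the best rate would be $n^{-s/(2s+1)}$ even without endogeneity. This is also the minimax rate for integrating a regression along a curve in the plane (Chen and Gao (2025)).

We show that this expectation is wrong. In (1.1), income is fixed only at the reference price. Consumers who buy different quantities need different compensation, so their paths separate at once and sweep out a region of positive area. Under the assumptions of Section 4.1 we prove the following rates.

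| Parameter at a fixed income | Additive model with an instrument, $a>0$, $s(s-2)>a$ | Nonseparable model with $d$ observed controls, $s>2+d/2$ |
|---|---|---|
| Mean Marshallian surplus (lower bound) | $n^{-s/(2s+1)}$ | $n^{-s/(2s+1)}$ |
| Exact surplus of one type (lower bound) | $n^{-s/(2s+2a+1)}$ | $n^{-s/(2s+1)}$ |
| **Mean exact surplus (minimax rate)** | $n^{-(s+1)/(2s+2a+2)}$ | $\sqrt{\log n/n}$, with exact constant |

The first two rows are benchmarks of a familiar kind. The last row is, to our knowledge, new. Its first entry says that, once tastes are averaged, the smoothing sought by Vanhems (2010) is worth exactly one derivative. Its second entry says that a nonparametric welfare measure at a single income can be estimated at almost the parametric rate. The approximation of Willig (1976) therefore has a statistical cost as well as a bias, because it collapses the fan to a segment.

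Our tools have known sources. The linearization of (1.1) is that of Hausman and Newey (1995) and Vanhems (2006). The instrumental lower bound perturbs the reduced form, as in Chen and Reiss (2011). The efficient estimator is a one-step correction (Bickel, Klaassen, Ritov, and Wellner (1993)). Its variance diverges slowly, as can happen with the inverse weights of Khan and Tamer (2010).

Section 2 describes the models and the fan, and Section 3 defines the estimators. Section 4 states the results, and Section 5 gives an example and concludes. All proofs are in the Appendix.

## 2 Model Specification

Fix an income $y$ and two prices $p^1$ and $p^0=p^1-\Delta$, with $\Delta>0$. Let $(Q,P,Y)$ denote quantity, price and income. We measure budgets from the reference budget by

$$X=(p^1-P,\;y-Y),$$

and write $x=(t,z)$ for a value of $X$. Units are chosen so that $X$ lies in a closed square $\mathcal D$ of side one. Demands take values in $[0,\bar q]$, and we assume that $[0,\Delta]\times[0,\bar q\Delta]$ lies in the interior of $\mathcal D$. The data are $n$ independent and identically distributed observations.

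### 2.1 The demand models

The *additive model* is that of Vanhems (2010):

$$Q=g(X)+U,\qquad E(U\mid Z)=0,\qquad Z=(W,\;y-Y). \tag{2.1}$$

The instrument $W$ is scaled so that $Z\in\mathcal D$. We read $U$ as a taste, so a consumer of type $\eta=u$ has demand $q(x,u)=g(x)+u$.

The *nonseparable model* follows Hoderlein and Vanhems (2018):

$$Q=q(X,V,A),\qquad A\sim\text{Uniform}[0,1]\ \text{ independent of }(X,V). \tag{2.2}$$

Here $V\in[0,1]^d$, $d\ge0$, is observed, and $q(x,v,\alpha)$ increases in $\alpha$. The type is $\eta=(V,A)$. It may be correlated with price and income through $V$.

### 2.2 The surplus equation

In these coordinates, (1.1) for a consumer of type $\eta$ becomes

$$\partial_tS(t,\eta)=q(t,S(t,\eta),\eta),\qquad S(0,\eta)=0. \tag{2.3}$$

For continuously differentiable demand it has a unique solution on $[0,\Delta]$, and the graph of this solution stays in $\mathcal D$. Fix a function $\varphi\in C^3[0,\bar q\Delta]$ with $\varphi'>0$. Our parameter is

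$$\theta=E\,\varphi(S(\Delta,\eta)).$$

When $\varphi$ is the identity, $\theta$ is the mean exact surplus of the population of types, each given income $y$. If types are independent of income, it is also the mean among consumers whose income is $y$. There is no averaging over incomes or price changes.

### 2.3 The fan of compensated paths

Define

$$M(t,\eta)=\varphi'(S(\Delta,\eta))\exp\Big(\int_t^\Delta\partial_zq(\tau,S(\tau,\eta),\eta)\,d\tau\Big). \tag{2.4}$$

To first order, a perturbation $\delta$ of demand changes $\varphi(S(\Delta,\eta))$ by $\int_0^\Delta M(t,\eta)\,\delta(t,S(t,\eta))\,dt$ (Lemma A.1). This is an integral along a curve.

Now average over $U$ in the additive model. The Jacobian of $(t,u)\mapsto(t,S(t,u))$ is $\partial_uS$, which is of order $t$. Hence

$$\iint M(t,u)\,\delta(t,S(t,u))f_U(u)\,dt\,du=\int_{\mathcal D}w\,\delta,\qquad w(t,S(t,u))=\frac{M(t,u)f_U(u)}{\partial_uS(t,u)}, \tag{2.5}$$

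with $w=0$ outside the fan of paths. The singular measure on a curve has become a function. Since $w$ is of order $1/t$ on a section of width of order $t$, the integral $\int w^2$ diverges only logarithmically, at the reference budget. Both theorems come from this singularity.

## 3 Estimation and identification

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathcal D)$, and $\|\cdot\|_{C^s}$ for the Hölder norm. Throughout,

$$h=n^{-1/(2s+2a+2)},$$

where $a=0$ in the nonseparable model. The first $n_1$ observations are used to estimate demand, and the rest to estimate $\theta$.

### 3.1 Estimation of Consumer Demand

#### 3.1.1 Additive model

Let $T\psi=f_Z\cdot E(\psi(X)\mid Z=\cdot)$, where $f_Z$ is the density of $Z$. Assumption [A4] below makes $T$ injective, which identifies $g$, $U$ and $\theta$.

On each side of $\mathcal D$ take the orthonormal boundary wavelets of Cohen, Daubechies, and Vial (1993), with regularity greater than $s+a$. Their approximation spaces $\mathcal V_j$, $j\ge j_0$, have dimension $2^j$. Put $\mathcal V_{j_0-1}=\{0\}$ and $\mathcal V_\infty=L_2$. Let $\Pi_{j,k}$ be the orthogonal projection onto $\mathcal V_j\otimes\mathcal V_k$, where the second factor refers to income. Smoothness in the price direction is measured by

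$$\|\psi\|_\gamma^2=\sum_{j\ge j_0}4^{j\gamma}\|(\Pi_{j,\infty}-\Pi_{j-1,\infty})\psi\|^2,\qquad\gamma\in\mathbb R.$$

Take $n_1=\lfloor n/2\rfloor$ and levels $j_*\le j_1\le j_2$ with

$$2^{j_*}\asymp1/h,\qquad 2^{j_1}\asymp n^{1/(2s+2a)},\qquad 2^{j_2}\asymp n^{1/(2s)}.$$

For a fixed integer $k_0\ge0$, let $\mathbf b$ be the vector of orthonormal scaling functions of $\mathcal V_{j_1+k_0}\otimes\mathcal V_{j_2+k_0}$. With $\Psi=\mathcal V_{j_1}\otimes\mathcal V_{j_2}$, define

$$\check g\in\arg\min_{\psi\in\Psi}\Big|\frac1{n_1}\sum_{i\le n_1}\mathbf b(Z_i)\{Q_i-\psi(X_i)\}\Big|,\qquad \hat g=\Pi_{j_*,j_*}\check g. \tag{3.1}$$

Thus $\check g$ is a series instrumental estimator (Blundell, Chen, and Kristensen (2007), Horowitz (2011)). We compute it on a fine sieve and smooth afterwards, so that the sieve approximation error remains harmless after inversion.

#### 3.1.2 Nonseparable model

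Here $q$ is identified as the conditional quantile function of $Q$. Take $n_1=\lceil n/\log n\rceil$ and $b=(\log n/n_1)^{1/(2s+2+d)}$. Partition $\mathcal D\times[0,1]^d$ into equal cubes $E$ with side of order $b$.

Let $\mathcal Q$ be the class in [B1] below. Let $\tilde q$ minimize, to within $b^{s+2+d}$ and over a countable uniformly dense subset of $\mathcal Q$, the criterion

$$q^\circ\longmapsto\max_E\sup_{\alpha\in[0,1]}\Big|\frac1{n_1}\sum_{i\le n_1}1_E(X_i,V_i)\big(1\{Q_i\le q^\circ(X_i,V_i,\alpha)\}-\alpha\big)\Big|. \tag{3.2}$$

Estimate the density $f$ of $(X,V)$ by wavelet projection at resolution $b$, truncated below at the bound $1/L$ of [B2]. Let $\tilde f(x\mid v)$ be the resulting conditional density. Any other estimators $\tilde q\in\mathcal Q$ and $\tilde f$ that satisfy (A.8) may be used instead.

### 3.2 Estimation of Mean Exact Consumer Surplus

#### 3.2.1 Additive model

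Give consumer $i>n_1$ the demand function $\hat g+Q_i-\hat g(X_i)$, and let $\hat S_i$ solve (2.3) with this demand. Set

$$\hat\theta=\frac1{n-n_1}\sum_{i>n_1}\varphi(\hat S_i(\Delta)), \tag{3.3}$$

where any undefined term is replaced by zero.

#### 3.2.2 Nonseparable model

Compute $\tilde S$ and $\tilde M$ from $\tilde q$ by (2.3) and (2.4). For $i>n_1$ write $X_i=(t_i,z_i)$ and

$$e_i(\alpha)=\frac{\partial_\alpha\tilde q(X_i,V_i,\alpha)}{\tilde f(X_i\mid V_i)}\big(\alpha-1\{Q_i\le\tilde q(X_i,V_i,\alpha)\}\big).$$

Suppose that $h<t_i<\Delta$ and that $z_i=\tilde S(t_i,V_i,\alpha_i)$ for some $\alpha_i\in[0,1]$, which is then unique. In that case put

$$B_i=\frac{\tilde M(t_i,V_i,\alpha_i)}{\partial_\alpha\tilde S(t_i,V_i,\alpha_i)}\,e_i(\alpha_i),$$

and otherwise put $B_i=0$. Each observation in the fan thus corrects the one quantile whose path passes through its budget.

Smoothing is needed only at the tip of the fan. Let $K$ be a bounded, compactly supported kernel on $\mathbb R^2$ of order greater than $s$, let $K_h=h^{-2}K(\cdot/h)$, and put

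$$B_i'=\int_0^1\!\!\int_0^h\tilde M(t,V_i,\alpha)\,K_h\big(X_i-(t,\tilde S(t,V_i,\alpha))\big)\,e_i(\alpha)\,dt\,d\alpha.$$

The estimator is

$$\tilde\theta=\frac1{n-n_1}\sum_{i>n_1}\Big\{\int_0^1\varphi(\tilde S(\Delta,V_i,\alpha))\,d\alpha+B_i+B_i'\Big\}, \tag{3.4}$$

truncated to $[\varphi(0)-1,\varphi(\bar q\Delta)+1]$. Let $\widehat{\mathrm{se}}$ be the sample standard deviation of the terms in braces, divided by $\sqrt{n-n_1}$.

## 4 Asymptotic behavior of the estimated mean surplus

### 4.1 Assumptions

Fix $s>2$, $a\ge0$, $L>1$ and $0<\bar u<\bar q/2$. Let $\mathcal P_A$ be the set of laws satisfying the following conditions.

- [A1] Model (2.1) holds, and $X$ and $Z$ have densities bounded by $L$.
- [A2] $\|g\|_{C^s}\le L$ and $\bar u+1/L\le g\le\bar q-\bar u-1/L$.
- [A3] $|U|\le\bar u$ and $\|f_U\|_{C^2(\mathbb R)}\le L$. The pair $(X,U)$ has a density that is weakly differentiable in $x$ on the interior of $\mathcal D$, with $\iint|\nabla_xf_{XU}|\,dx\,du\le L$.
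- [A4] $\|T\psi\|\le L\|\psi\|_{-a}$ for all $\psi\in L_2(\mathcal D)$. For all $j,k$ and all $\psi\in\mathcal V_j\otimes\mathcal V_k$,
$$\|\Pi_{j+k_0,k+k_0}T\psi\|\ge L^{-1}\|\psi\|_{-a}.$$

Let $\mathcal P_B$ be the set of laws satisfying the next two.

- [B1] Model (2.2) holds with $q\in\mathcal Q=\{q:\|q\|_{C^s}\le L,\ 0\le q\le\bar q,\ \partial_\alpha q\ge1/L\}$, where smoothness is in $(x,v,\alpha)$ jointly.
- [B2] The density $f$ of $(X,V)$ on $\mathcal D\times[0,1]^d$ satisfies $f\ge1/L$ and $\|f\|_{C^{s-1}}\le L$.

**Remark 4.1.** Assumption [A4] is a link condition of the type used by Chen and Reiss (2011), combined with the usual requirement that the instrument sieve be rich enough. It says that conditioning on the instrument smooths $a$ times in price and not at all in income, which is exogenous. The operator $T$ is unknown. An exogenous price, with a density of $X$ bounded below, corresponds to $Z=X$ and $a=0$. Section A.3 gives a design satisfying [A4] for every $a>0$.

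### 4.2 Theoretical properties

Define

$$\rho_n=\begin{cases}n^{-(s+1)/(2s+2a+2)}&\text{if }a>0,\\ (\log n/n)^{1/2}&\text{if }a=0.\end{cases}$$

Infima below are over all estimators $\theta_n$.

**THEOREM 4.1.** *Consider the additive model under [A1]–[A4].*

*(i) If $s(s-2)>a$, the estimator (3.3) satisfies*

$$\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{\mathbb P\in\mathcal P_A}\mathbb P\big(|\hat\theta-\theta|>C\rho_n\big)=0.$$

*(ii) If $s>2$ and the constants $L,k_0$ are large enough, there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\theta_n}\sup_{\mathbb P\in\mathcal P_A}\mathbb P\big(|\theta_n-\theta|\ge c\rho_n\big)\ge\tfrac14.$$

*This bound already holds on a submodel in which the law of $(X,Z)$ is known and every consumer satisfies the Slutsky inequality.*

For the nonseparable model, recall that $x=0$ is the reference budget $(p^1,y)$, and define

$$\sigma^2=E\left[\frac1{f(0\mid V)}\int_0^1M(0,V,\alpha)^2\,\partial_\alpha q(0,V,\alpha)\,\alpha(1-\alpha)\,d\alpha\right]. \tag{4.1}$$

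**THEOREM 4.2.** *Consider the nonseparable model under [B1]–[B2], with $s>2+d/2$.*

*(i) Uniformly over $\mathcal P_B$, the estimator (3.4) satisfies*

$$\frac n{\log n}E(\tilde\theta-\theta)^2\longrightarrow\frac{\sigma^2}{2s+2},\qquad\frac{\tilde\theta-\theta}{\widehat{\mathrm{se}}}\overset d\longrightarrow N(0,1).$$

*(ii) Fix $f$ satisfying [B2], and $q_0$ satisfying the inequalities in [B1] strictly. Let $\sigma_0^2$ be the corresponding value of (4.1). For every $\gamma>0$, even if $f$ is known,*

$$\liminf_{n\to\infty}\ \inf_{\theta_n}\ \sup_{q\in\mathcal Q:\ \|q-q_0\|_{C^s}\le\gamma}\ \frac n{\log n}E(\theta_n-\theta)^2\ \ge\ \frac{\sigma_0^2}{2s+2}.$$

Since $\sigma^2$ is continuous in $q$, the two parts give the exact local asymptotic minimax risk as $\gamma\to0$.

**PROPOSITION 4.3.** *Let $s>2$ and let $L,k_0$ be large enough. The following are lower bounds in the sense of Theorem 4.1(ii).*

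*(i) For the surplus $S(\Delta,\eta)$ of a fixed type, the bound is $n^{-s/(2s+2a+1)}$ over $\mathcal P_A$ when $|\eta|\le\bar u$. It is $n^{-s/(2s+1)}$ over $\mathcal P_B$ when $\eta=(v,\alpha)$ with $0<\alpha<1$.*

*(ii) For the mean Marshallian surplus $E\int_0^\Delta q(t,0,\eta)\,dt$, the bound is $n^{-s/(2s+1)}$ over either class.*

We add three comments.

- In the additive model, the rate for demand at a point is $h^s$, up to logarithms (compare Chen and Christensen (2018)). For $a>0$ the rate for $\theta$ is $h^{s+1}$, and it is attained with the same resolution $h$. This is polynomially faster than any rate available for the representative consumer $u=0$. It is also faster than any rate available for the Marshallian surplus when $a<(s+1)/(2s)$.

- In Theorem 4.2, smoothness enters the limit only through the factor $1/(2s+2)$. Suppose there are no controls, $\varphi$ is the identity, and the true demand happens to have no income effect. Then $\sigma^2=E|Q-Q'|/\{2f(0)\}$, where $Q$ and $Q'$ are independent draws of demand at the reference budget.

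- Every $C^3$ function is a difference of two admissible functions $\varphi$. The upper rates therefore extend to all moments of the distribution of surplus, including its variance.

## 5 An example and concluding remarks

Take Cobb–Douglas consumers, $Q=c(A)Y/P$, with a smooth budget share satisfying $c'>0$, and with price and income bounded away from zero. The surplus of type $\alpha$ is $y\{1-(p^0/p^1)^{c(\alpha)}\}$. For the mean surplus, (4.1) becomes

$$\sigma^2=\frac{y}{p^1f_{PY}(p^1,y)}\int_0^1(p^0/p^1)^{2c(\alpha)}\,c'(\alpha)\,\alpha(1-\alpha)\,d\alpha.$$

To first order, the distribution of budgets matters only through its density at the reference budget.

These results are asymptotic, and the terms neglected in Theorem 4.2 are smaller only by logarithmic factors. We would not expect a visible gain when the fan is narrower than an ordinary bandwidth in income.

With multidimensional tastes, the mean surplus is not identified (Hausman and Newey (2016)). Theorem 4.2 then applies to the observationally equivalent population of quantile demands, provided these satisfy [B1]. Under the conditions of Maes and Malhotra (2023), the mean surplus of that population differs from the true mean by $O(\Delta^3)$.

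We have not treated lower smoothness, estimated controls, several prices, or nonseparable demand identified by an instrument alone.

## A Proofs

Constants in $\lesssim$, $\asymp$, $O$ and $O_P$ depend only on the fixed quantities of Sections 2–4 and on fixed auxiliary functions. All bounds are therefore uniform over the model.

### A.1 Two lemmas

**Lemma A.1.** *Let $q_1,q_2:\mathcal D\to[0,\bar q]$ be $C^1$, with $\|q_1\|_{C^2}\lesssim1$, and put $\delta=q_2-q_1$. Let $S_1,S_2$ be their solutions of (2.3), and let $M_1$ be given by (2.4) for $q_1$. Then $\|S_2-S_1\|_\infty\lesssim\|\delta\|_\infty$ and*

$$\varphi(S_2(\Delta))-\varphi(S_1(\Delta))=\int_0^\Delta M_1(t)\,\delta(t,S_1(t))\,dt+O(\|\delta\|_\infty\|\delta\|_{C^1}).$$

*Proof.* The difference $D=S_2-S_1$ satisfies $|D'|\lesssim|D|+\|\delta\|_\infty$ and $D(0)=0$. Gronwall's inequality gives the first claim. By Taylor's formula,

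$$D'=\partial_zq_1(t,S_1)D+\delta(t,S_1)+O(D^2+\|\delta\|_{C^1}|D|).$$

Solving this linear equation and expanding $\varphi$ gives the second claim. □

Differentiating (2.3) in the taste gives, for $q\in\mathcal Q$,

$$\partial_\alpha S(t)=\int_0^t\partial_\alpha q(\tau,S(\tau))\exp\Big(\int_\tau^t\partial_zq\Big)d\tau.$$

Consequently

$$\partial_\alpha S\asymp t,\qquad\partial_\alpha S(t,v,\alpha)=t\,\partial_\alpha q(0,v,\alpha)\{1+O(t)\}. \tag{A.1}$$

In the same way, $\partial_uS\asymp t$ in the additive model.

Let $(\psi_\lambda)$ be the two-dimensional wavelet basis, in which the functions of level $|\lambda|=j$ span the range of $\Pi_{j,j}-\Pi_{j-1,j-1}$. We use the following standard facts (Cohen, Daubechies, and Vial (1993), Cohen (2003)).

- At level $j$, the supports lie in boundedly overlapping squares with side of order $2^{-j}$, and $\|\psi_\lambda\|_{C^m}\lesssim2^{j(1+m)}$ for $m=0,1$.
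- For $j>j_0$, each $\psi_\lambda$ is orthogonal to polynomials of degree at most $s$. Hence $|\langle\psi,\psi_\lambda\rangle|\lesssim2^{-j(\gamma+1)}\|\psi\|_{C^\gamma}$ for $0<\gamma\le s$.
- The projections $\Pi_{j,k}$ are uniformly bounded in the supremum norm. Projection onto $\mathcal V_j$ in either variable approximates a $C^s$ function to within $O(2^{-js})$.
- $\|\psi\|_a^2\asymp\int\|\psi(\cdot,z)\|_{H^a}^2\,dz$, where $H^a$ is the Sobolev space of the price interval.

By duality, the last fact gives

$$\|\psi\|_{-a}^2\asymp\int\|\psi(\cdot,z)\|_{H^{-a}}^2\,dz, \tag{A.2}$$

where $\psi(\cdot,z)$ is extended by zero, either to $\mathbb R$ or to a circle of length 2.

Put $N_j(\psi)=\sum_{|\lambda|=j}|\langle\psi,\psi_\lambda\rangle|$. Recall $w$ from (2.5), and define

$$r(x)=\int f_{XU}(x,u)\int_0^\Delta M(t,u)\,dt\,du.$$

**Lemma A.2.** *Under [A2]–[A3], $\sup_j\{N_j(w)+N_j(r)\}\lesssim1$.*

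*Proof.* Let $\varepsilon=\min(s-2,1/2)$. The facts above give three bounds:

$$N_j(\psi)\lesssim2^j\|\psi\|_{L_1},\qquad N_j(\psi)\lesssim\|\psi\|_{BV},\qquad N_j(\psi)\lesssim\varrho^2\,2^{-j\varepsilon}\|\psi\|_{C^{1+\varepsilon}}. \tag{A.3}$$

In the second, $\|\psi\|_{BV}$ is the $L_1$ norm plus the total variation, and we apply Poincaré's inequality on each square. The third holds when $\psi$ is supported in a square of side $\varrho\gtrsim2^{-j}$, which meets $O(4^j\varrho^2)$ supports. The second bound and [A3] give $N_j(r)\lesssim1$.

For $w$, let $u$ range over $|u|\le\bar u+1/L$. Since $g\in C^{2+\varepsilon}$, the solution $S$ is bounded in $C^{2+\varepsilon}$ as a function of $(t,u)$, and $M$ is bounded in $C^{1+\varepsilon}$. The function

$$R(t,u)=\frac{S(t,u)}t=u+\int_0^1g(t\tau,S(t\tau,u))\,d\tau$$

is bounded in $C^{2+\varepsilon}$ up to $t=0$, and $\partial_uR\asymp1$. By (2.5),

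$$w(t,z)=1\{0<t<\Delta\}\,t^{-1}\Omega(t,z/t),\qquad\Omega(t,R(t,u))=\frac{M(t,u)f_U(u)}{\partial_uR(t,u)}.$$

Extend $\Omega$ by zero. Since $f_U$ vanishes for $|u|\ge\bar u$, the inverse function theorem shows that $\Omega$ is bounded in $C^{1+\varepsilon}([0,\Delta]\times\mathbb R)$. It vanishes when its second argument is outside $[0,\bar q]$.

A smooth dyadic partition of unity in $t$ gives $w=\sum_{m\ge0}w_m$, where $w_m$ is supported in $2^{-m-2}\Delta\le t\le2^{-m}\Delta$. The piece $w_0$ is Lipschitz apart from a bounded jump at $t=\Delta$, so $\|w_0\|_{BV}\lesssim1$. For $m\ge1$, the support of $w_m$ has diameter $O(2^{-m})$, and rescaling gives

$$\|w_m\|_{L_1}\lesssim2^{-m},\qquad\|w_m\|_{C^{1+\varepsilon}}\lesssim2^{m(2+\varepsilon)}.$$

By (A.3), $N_j(w_m)\lesssim2^{j-m}$ for $m\ge j$ and $N_j(w_m)\lesssim2^{(m-j)\varepsilon}$ for $1\le m<j$. The sum over $m$ is bounded uniformly in $j$. □

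### A.2 Proof of Theorem 4.1(i)

**Linear functionals of $\check g$.** Put $J=2^{j_1+j_2}$ and $g_J=\Pi_{j_1,j_2}g$. Writing $g-g_J=(I-\Pi_{j_1,\infty})g+\Pi_{j_1,\infty}(I-\Pi_{\infty,j_2})g$, we get

$$\|g-g_J\|_{-a}\lesssim2^{-j_1(s+a)}+2^{-j_2s}\lesssim n^{-1/2}.$$

Equip $\Psi$ with the norm $\|\cdot\|_{-a}$. Define $\mathbf T\psi=E[\mathbf b(Z)\psi(X)]$ on $\Psi$, and let $\hat{\mathbf T}$ be its analogue in the first subsample. By [A4], the singular values of $\mathbf T$ lie in $[1/L,L]$.

In the $L_2$-orthonormal scaling bases, $\hat{\mathbf T}$ is an average of independent matrices of norm $O(J)$. By [A1], their two second-moment matrices also have norm $O(J)$. The matrix Bernstein inequality (Tropp (2012)) then bounds the deviation of the average from its mean by $O_P(\sqrt{J\log n/n})$, provided $J\log n\le n$. Since $\|\psi\|\le2^{j_1a}\|\psi\|_{-a}$ on $\Psi$,

$$\|\hat{\mathbf T}-\mathbf T\|=O_P(\gamma_n),\qquad\gamma_n=2^{j_1a}\sqrt{J\log n/n}.$$

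The condition $s(s-2)>a$ is equivalent to $\frac{a+1}{2s+2a}+\frac1{2s}<\frac12$. It gives $\gamma_n\sqrt J\to0$, and in particular the proviso holds. Thus $\hat{\mathbf T}$ is injective with probability tending to one, and the least squares inverses satisfy $\|\hat{\mathbf T}^+-\mathbf T^+\|=O_P(\gamma_n)$.

On that event $\check g-g_J=\hat{\mathbf T}^+\xi$, where

$$\xi=\frac1{n_1}\sum_{i\le n_1}\mathbf b(Z_i)\{Q_i-g_J(X_i)\}.$$

By (2.1) and [A4], $|E\xi|\le L\|g-g_J\|_{-a}\lesssim n^{-1/2}$. Since $Q-g_J(X)$ is bounded, $E|\xi-E\xi|^2\lesssim J/n$. Therefore

$$\check g-g_J=\mathbf T^+(\xi-E\xi)+R_n,\qquad\|R_n\|_{-a}=O_P(n^{-1/2}).$$

For $\psi\in\Psi$ we have $|\langle\psi,R_n\rangle|\le\|\psi\|_a\|R_n\|_{-a}$. Also $\langle\psi,\mathbf T^+(\xi-E\xi)\rangle=\mathbf c'(\xi-E\xi)$ for a vector with $|\mathbf c|\le L\|\psi\|_a$. The latter is an average of centered variables that have variance $O(|\mathbf c|^2)$ and are bounded by $O(|\mathbf c|\sqrt J)$.

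Chebyshev's inequality, for nonrandom $\psi\in\Psi$, and Bernstein's inequality with a union bound now give

$$\langle\psi,\check g-g\rangle=O_P\Big(\frac{\|\psi\|_a}{\sqrt n}\Big),\qquad\max_{|\lambda|\le j_*}2^{-|\lambda|a}|\langle\psi_\lambda,\check g-g\rangle|=O_P\Big(\sqrt{\frac{\log n}n}\Big). \tag{A.4}$$

**Linearization.** Let $\delta=\hat g-g$, and note that $n^{-1/2}=h^{s+a+1}$. Sum the wavelet series of $\delta$, using (A.4) up to level $j_*$ and the smoothness of $g$ beyond it. This yields $\|\delta\|_{C^m}=O_P(h^{s-m}\sqrt{\log n})$ for $m=0,1$. Since $s>2$,

$$\|\delta\|_\infty\|\delta\|_{C^1}=O_P(h^{2s-1}\log n)=o_P(\rho_n).$$

The demand assigned to consumer $i$ is $g+U_i+\delta-\delta(X_i)$. It takes values in $[0,\bar q]$ when $\|\delta\|_\infty\le1/(2L)$. Apply Lemma A.1 with $q_1=g+U_i$, and take expectations given the first subsample. By (2.5), each term of (3.3) has conditional mean

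$$\theta+\langle w-r,\delta\rangle+O(\|\delta\|_\infty\|\delta\|_{C^1}).$$

The terms are bounded and conditionally independent. With $\ell=w-r$, it follows that

$$\hat\theta-\theta=\langle\ell,\delta\rangle+O_P(n^{-1/2})+o_P(\rho_n).$$

**The linear term.** Put $\ell_*=\sum_{|\lambda|\le j_*}\langle\ell,\psi_\lambda\rangle\psi_\lambda\in\Psi$. Since $\ell\in L_1$ and the wavelet series of $g$ converges uniformly,

$$\langle\ell,\delta\rangle=\langle\ell_*,\check g-g\rangle-\sum_{|\lambda|>j_*}\langle\ell,\psi_\lambda\rangle\langle g,\psi_\lambda\rangle.$$

By Lemma A.2, the last sum is $O\big(\sum_{j>j_*}2^{-j(s+1)}\big)=O(h^{s+1})$.

The projections $\Pi_{j,j}$ and $\Pi_{k,\infty}$ commute, so different levels are orthogonal for $\|\cdot\|_a$. Using Lemma A.2 again,

$$\|\ell_*\|_a^2\le\sum_{j\le j_*}4^{ja}N_j(\ell)^2\lesssim\begin{cases}h^{-2a}&\text{if }a>0,\\ \log n&\text{if }a=0.\end{cases}$$

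By (A.4), $\langle\ell_*,\check g-g\rangle=O_P(\rho_n)$. □

### A.3 Proof of Theorem 4.1(ii)

**The design.** Let $X$ be uniform on $\mathcal D$. If $a=0$, take $Z=X$.

If $a>0$, identify the first side of $\mathcal D$ with $[0,1]$ by a translation, and set $2W=(X_1+\nu)\bmod2$. Here $X_1$ is the first coordinate of $X$, and $\nu$ is independent of $X$ and is the difference of two independent Gamma$(a/2,1)$ variables. Its density $\kappa$ on $\mathbb R/2\mathbb Z$ is bounded below, and $Ee^{i\pi m\nu}=(1+\pi^2m^2)^{-a/2}$.

Let $*$ denote convolution on this circle in the first variable, with functions on $\mathcal D$ extended by zero. Up to the rescaling of $W$, we have $T\psi=\kappa*\psi$ and $f_Z=\kappa*1$. Thus $f_Z\asymp1$, and its derivative is integrable, being a difference of two translates of $\kappa$.

By (A.2) and the Fourier coefficients of $\kappa$, we have $\|T\psi\|\asymp\|\psi\|_{-a}$ and $\|T\psi\|_a\lesssim\|\psi\|$. Since $T$ does not act on income, every $\psi\in\mathcal V_j\otimes\mathcal V_k$ satisfies

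$$\|(I-\Pi_{j+k_0,k+k_0})T\psi\|\lesssim2^{-(j+k_0)a}\|\psi\|\le2^{-k_0a}\|\psi\|_{-a}.$$

Hence [A4] holds when $k_0$ and $L$ are large.

**The alternatives.** Let $g_0=\bar q/2+c_0t$ with $c_0>0$ small. Let $U_0$ be independent of $(X,Z)$, with density $\pi_0$ equal to the square of an even $C^\infty$ function supported in $[-\bar u/2,\bar u/2]$.

Take a smooth $\delta$ supported in the interior of $\mathcal D$, with $\|\delta\|_{C^s}$ small. Put $\bar\delta(Z)=E(\delta(X)\mid Z)$, and define $\mathbb P_\delta$ by

$$Q=g_0(X)+\bar\delta(Z)+U_0.$$

Then (2.1) holds with $g=g_0+\delta$ and $U=U_0+\bar\delta(Z)-\delta(X)$.

To check [A3], note that $|U|\le\bar u$, that $f_U$ is a mixture of translates of $\pi_0$, and that

$$f_{XU}(x,u)=E\big[\pi_0(u+\delta(x)-\bar\delta(Z))\mid X=x\big].$$

For $a=0$ this equals $\pi_0(u)$. For $a>0$, the function $\bar\delta=(\kappa*\delta)/(\kappa*1)$ satisfies $\|\nabla\bar\delta\|_{L_1}\lesssim\|\delta\|_{C^1}$. Differentiating under the expectation over $\nu$ gives $\iint|\nabla_xf_{XU}|\lesssim\|\delta\|_{C^1}$. So $\mathbb P_\delta\in\mathcal P_A$ for large $L$.

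In our coordinates the Slutsky inequality reads $\partial_tq+q\,\partial_zq\ge0$. It holds for all types when $\|\delta\|_{C^1}$ is small relative to $c_0$.

The squared Hellinger distance between $\mathbb P_0$ and $\mathbb P_\delta$ is at most

$$\|(\sqrt{\pi_0})'\|_{L_2}^2\,E\bar\delta(Z)^2\lesssim\|\delta\|_{-a}^2.$$

If $n\|\delta\|_{-a}^2$ is small enough, the two sample laws are within total variation $1/2$. Under one of them, any estimator then errs by at least half the difference between the parameters, with probability at least $1/4$.

Apply Lemma A.1 to $q_1=g_0+U_0$, with perturbation $\delta+\bar\delta(Z)-\delta(X)$. The variable $\bar\delta(Z)-\delta(X)$ is centered and independent of $U_0$. Therefore

$$\theta(\mathbb P_\delta)-\theta(\mathbb P_0)=E\int_0^\Delta M(t,U_0)\,\delta(t,S(t,U_0))\,dt+O(\|\delta\|_\infty\|\delta\|_{C^1}), \tag{A.5}$$

where $S$ and $M$ refer to $g_0$, and $M\asymp1$.

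**The case $a>0$.** Choose $\beta\in C_c^\infty(\mathbb R)$ with $\beta(0)>0$, $\beta\ge0$ on $[0,\infty)$, and vanishing moments of orders $0,\dots,\lceil a\rceil$. The moments can be cancelled by a correction supported on the negative axis. Since $\int|\omega|^{-2a}|\hat\beta(\omega)|^2d\omega<\infty$, scaling gives

$$\|\beta(\cdot/h)\|_{H^{-a}(\mathbb R)}^2\lesssim h^{2a+1}. \tag{A.6}$$

Let $\chi\ge0$ be a smooth bump with $\chi(0)>0$, and take $\delta=c\,h^s\beta(t/h)\chi(z/h)$. Then $\|\delta\|_{C^s}\lesssim c$, and $n\|\delta\|_{-a}^2\lesssim c^2$ by (A.2).

The integrand in (A.5) is nonnegative. Since $0\le S\le\bar qt$, it is at least of order $ch^s$ on an interval with length of order $h$. The remainder is $O(h^{2s-1})=o(h^{s+1})$. For small fixed $c$, the two parameters thus differ by at least a multiple of $h^{s+1}=\rho_n$.

**The case $a=0$.** Let $\chi_n:\mathbb R\to[0,1]$ be smooth, supported in $[h,1/\log n]$ and equal to one on $[2h,1/(2\log n)]$, with $|\chi_n^{(m)}(t)|\lesssim t^{-m}$ for each $m$. Put $\Lambda=\log(1/h)=\log n/(2s+2)$. Then

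$$\int\chi_n(t)\frac{dt}t\sim\int\chi_n(t)^2\frac{dt}t\sim\Lambda. \tag{A.7}$$

Take $\delta=c(n\Lambda)^{-1/2}\chi_n(t)\,t^{-1}\chi(z/t)$, where $\chi$ is a smooth bump equal to one on $[0,\bar q]$. Its derivatives of order $m$ are $O(\Lambda^{-1/2}h^{s-m})$. Hence $\|\delta\|_{C^s}\to0$ by interpolation, and the remainder in (A.5) is $o(n^{-1/2})$.

By (A.7), $n\|\delta\|^2\lesssim c^2$, while the linear term in (A.5) is of order $c\sqrt{\Lambda/n}\asymp c\rho_n$. □

### A.4 Proof of Theorem 4.2(i)

**The preliminary estimators.** Let $\delta=q-\tilde q$. We first show that, with probability $1-O(n^{-2})$,

$$\|\delta\|_\infty\lesssim b^s,\qquad\|\delta\|_{C^1}\lesssim b^{s-1},\qquad\sup_{x,v}|\tilde f(x\mid v)-f(x\mid v)|\lesssim b^{s-1}. \tag{A.8}$$

The density estimator has bias $O(b^{s-1})$. By Bernstein's inequality, its uniform stochastic error is of order $(\log n/(n_1b^{2+d}))^{1/2}=b^s$ with the required probability. This gives the third bound. The second follows from the first by the interpolation inequality

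$$\|\delta\|_{C^1}\lesssim\|\delta\|_\infty^{1-1/s}\|\delta\|_{C^s}^{1/s}.$$

For the first bound, fix a cube $E$. Every function $q^\circ(\cdot,\alpha)$ with $q^\circ\in\mathcal Q$ lies on $E$ between two polynomials that differ by $O(b^s)$. They can be taken from a fixed set of $n^{O(1)}$ polynomials, by rounding and shifting Taylor polynomials. The conditional density of $Q$ is at most $L$, so the corresponding events $\{(X,V)\in E,\ Q\le\text{polynomial}\}$ differ in probability by $O(b^{s+2+d})$.

Each such event, and $E$ itself, has probability $O(b^{2+d})$. By Bernstein's inequality and a union bound, with probability $1-O(n^{-2})$ all averages in (3.2) are within $O(b^{s+2+d})$ of their expectations. The population criterion is continuous in the supremum norm and vanishes at $q$. With $F$ the conditional distribution function of $Q$, we obtain

$$\Big|\int_E\{F(\tilde q(x,v,\alpha)\mid x,v)-\alpha\}f(x,v)\,dx\,dv\Big|\lesssim b^{s+2+d}\quad\text{for all }E,\alpha. \tag{A.9}$$

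Fix $\alpha$ and let $\omega=\|\delta(\cdot,\alpha)\|_\infty$. By interpolation, the gradient of $\delta(\cdot,\alpha)$ is $O(\omega^{1-1/s})$. Suppose $\omega\ge Cb^s$ with $C$ large. On a cube where the maximum is attained, $\delta(\cdot,\alpha)$ then has constant sign and modulus at least $\omega/2$.

Since $F$ has slope at least $1/L$ on its support, (A.9) forces $\min\{\omega/(2L),\alpha,1-\alpha\}\lesssim b^s$. Thus $\omega\lesssim b^s$ unless $\alpha$ is within $O(b^s)$ of 0 or 1. Those values are covered because $\delta$ is Lipschitz in $\alpha$. This proves (A.8).

From now on we condition on a first subsample for which (A.8) holds. The condition $s>2+d/2$ gives $b^{2s-1}=o(n^{-1/2})$.

**Bias.** Fix $(x,v)$ and put $\alpha'=F(\tilde q(x,v,\alpha)\mid x,v)$. Always $|\alpha'-\alpha|\le L\|\delta\|_\infty$. If $\min(\alpha,1-\alpha)>L\|\delta\|_\infty$, then $\tilde q(x,v,\alpha)=q(x,v,\alpha')$, and hence

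$$\delta(x,v,\alpha)=\partial_\alpha q(x,v,\alpha)(\alpha-\alpha')+O(b^{2s}).$$

Together with (A.8), this gives

$$\big|f(x\mid v)\,E\{e_i(\alpha)\mid X_i=x,V_i=v\}-\delta(x,v,\alpha)\big|\lesssim b^{2s-1}+b^s\,1\{\min(\alpha,1-\alpha)\le Cb^s\}. \tag{A.10}$$

The right side does not depend on $(x,v)$, and its integral over $\alpha$ is $O(b^{2s-1})$.

Change variables from $x$ to $(t,\alpha)$ in the fan of $\tilde q$. The Jacobian $\partial_\alpha\tilde S$ cancels the denominator of $B_i$, so

$$EB_i=E\int_0^1\!\!\int_h^\Delta\tilde M(t,V,\alpha)\,\delta(t,\tilde S(t,V,\alpha),V,\alpha)\,dt\,d\alpha+O(b^{2s-1}).$$

Since $\|\delta\|_{C^s}\le2L$, smoothing $\delta$ with $K_h$ changes it by $O(h^s)$ near $x=0$. By (A.10), $EB_i'$ therefore equals the same integral over $0<t<h$, up to $O(h^{s+1}+b^{2s-1})$.

Add these two expressions and apply Lemma A.1 with $q_1=\tilde q$ and $q_2=q$. Since $h^{s+1}=n^{-1/2}$, each term in (3.4) has mean $\theta+O(n^{-1/2})$.

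**Variance.** The first part of each term in (3.4) is bounded. Also $|B_i'|\lesssim h^{-1}1\{|X_i|\le Ch\}$, so $E(B_i')^2\lesssim1$. The same change of variables as above gives

$$EB_i^2=E\int_0^1\!\!\int_h^\Delta\frac{\tilde M^2\,(\partial_\alpha\tilde q)^2\,f(x\mid V)}{\partial_\alpha\tilde S\ \tilde f(x\mid V)^2}\,\{\alpha(1-\alpha)+O(b^s)\}\,dt\,d\alpha,$$

where $x=(t,\tilde S(t,V,\alpha))$. By Lemma A.1 and (A.8), $\tilde M-M=O(b^{s-1})$. Using (A.1) and the Lipschitz continuity of the other factors, the integrand equals

$$\frac1t\left\{\frac{M(0,V,\alpha)^2\,\partial_\alpha q(0,V,\alpha)\,\alpha(1-\alpha)}{f(0\mid V)}+O(t+b^{s-1})\right\}.$$

Hence $EB_i^2=\sigma^2\Lambda+O(1)$, where $\Lambda=\log n/(2s+2)$. Each term in (3.4) thus has variance $\sigma^2\Lambda+O(\sqrt\Lambda)$, and $\sigma^2\asymp1$.

**Conclusion.** The terms are conditionally independent and bounded by $O(1/h)=o(\sqrt n)$. The Berry–Esseen theorem gives uniform asymptotic normality, because the bias is negligible compared with $\sqrt{\Lambda/n}$. The squared terms have variance $O(\Lambda/h^2)=o(n)$, so the ratio of the sample variance to the true variance tends to one in probability. The truncation is inactive with probability tending to one.

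Truncation cannot increase the error, and it limits the contribution of the event where (A.8) fails to $O(n^{-2})$. Hence $E(\tilde\theta-\theta)^2\le\{\sigma^2+o(1)\}\Lambda/n$. The reverse inequality follows from the normal limit. □

### A.5 Proof of Theorem 4.2(ii)

**A one-dimensional submodel.** Let $\Gamma(\zeta,v,\alpha)$ be a smooth function on $\mathbb R\times[0,1]^d\times[0,1]$, not identically zero, that vanishes for large $|\zeta|$ and for $\alpha$ near 0 or 1. With $\chi_n$ and $\Lambda$ as in (A.7), set

$$G=\chi_n(t)\,t^{-1}\Gamma(z/t,v,\alpha),\qquad q_\epsilon=q_0+\epsilon G,\qquad|\epsilon|\le\epsilon_n=n^{-1/2}\Lambda^{-1/4}.$$

Then $\|\epsilon G\|_{C^s}\lesssim\epsilon_nh^{-s-1}=\Lambda^{-1/4}$. For large $n$, every $q_\epsilon$ therefore belongs to the neighborhood in the theorem.

The conditional support of $Q$ does not depend on $\epsilon$, and the conditional density at $q_\epsilon(x,v,\alpha)$ is $1/\partial_\alpha q_\epsilon(x,v,\alpha)$. At a fixed value of $Q$, the rank $\alpha$ has derivative $-G/\partial_\alpha q_\epsilon$ in $\epsilon$. The score is consequently

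$$-\partial_\alpha\big(G/\partial_\alpha q_\epsilon\big)(X,V,A). \tag{A.11}$$

Put $H=\Gamma/\partial_\alpha q_0(0,v,\alpha)$. Substitute $z=t\zeta$ and use (A.7), noting that $|x|\to0$ uniformly on the support of $G$. Uniformly in $\epsilon$, the Fisher information is

$$I(\epsilon)=\Lambda\{I_\Gamma+o(1)\},\qquad I_\Gamma=E\Big[f(0\mid V)\int_{\mathbb R}\int_0^1(\partial_\alpha H)^2\,d\alpha\,d\zeta\Big].$$

On the same support, the path of $q_\epsilon$ satisfies $S/t\to q_0(0,v,\alpha)$ uniformly. Lemma A.1 therefore gives

$$\frac{d\theta}{d\epsilon}=\Lambda\{D_\Gamma+o(1)\},\qquad D_\Gamma=E\int_0^1M(0,V,\alpha)\,\Gamma(q_0(0,V,\alpha),V,\alpha)\,d\alpha,$$

where $M$ refers to $q_0$.

**The information inequality.** Let $\mu(\epsilon)=\epsilon_n^{-1}\cos^2(\pi\epsilon/2\epsilon_n)$ on $[-\epsilon_n,\epsilon_n]$. The van Trees inequality (Gill and Levit (1995)) states that every estimator satisfies

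$$\int E_\epsilon(\theta_n-\theta)^2\,\mu\,d\epsilon\ \ge\ \frac{\big(\int(d\theta/d\epsilon)\,\mu\,d\epsilon\big)^2}{n\int I(\epsilon)\,\mu\,d\epsilon+\int(\mu')^2/\mu\,d\epsilon}.$$

The last integral equals $\pi^2/\epsilon_n^2=o(n\Lambda)$. So the limit inferior in the theorem is at least $D_\Gamma^2/\{(2s+2)I_\Gamma\}$.

**Optimizing over $\Gamma$.** Write $F_0=F(\zeta\mid0,V)$ for the distribution function of demand at the reference budget under $q_0$. Substituting $\zeta=q_0(0,V,\alpha)$, and using that $H$ vanishes at $\alpha=0$ and $\alpha=1$, we find

$$D_\Gamma=E\int M(0,V,F_0)\,H(\zeta,V,F_0)\,d\zeta=E\iint\partial_\alpha H\cdot M(0,V,F_0)\big(1\{\alpha\le F_0\}-F_0\big)\,d\alpha\,d\zeta.$$

In the weighted $L_2$ space that defines $I_\Gamma$, this is the inner product of $\partial_\alpha H$ with

$$H^*=\frac{M(0,V,F_0)\big(1\{\alpha\le F_0\}-F_0\big)}{f(0\mid V)}.$$

The function $H^*$ integrates to zero in $\alpha$, and its squared norm is

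$$E\Big[\frac1{f(0\mid V)}\int M(0,V,F_0)^2F_0(1-F_0)\,d\zeta\Big]=\sigma_0^2.$$

The admissible $\Gamma$ are dense among square-integrable functions of $(\zeta,v)$ with values in the Sobolev space $H_0^1(0,1)$. Division by $\partial_\alpha q_0(0,v,\alpha)$ is an automorphism of that space. Hence the functions $\partial_\alpha H$ are dense among the functions that integrate to zero in $\alpha$. Letting $\partial_\alpha H\to H^*$ gives $\sup_\Gamma D_\Gamma^2/I_\Gamma=\sigma_0^2$. □

### A.6 Proof of Proposition 4.3

In the additive model we use the laws $\mathbb P_\delta$ and the two-point argument of Section A.3.

For (i), let $\tau$ be the inverse of the smooth increasing path $t\mapsto S(t,u)$ under $g_0$. Let $\chi\ge0$ be a bump supported in $(0,S(\Delta,u))$, and take

$$\delta=c\,\varrho^s\beta\big((t-\tau(z))/\varrho\big)\chi(z),\qquad\varrho=n^{-1/(2s+2a+1)}.$$

By (A.2) and (A.6), $n\|\delta\|_{-a}^2\lesssim c^2$, and $\|\delta\|_{C^s}\lesssim c$. By Lemma A.1, the surplus changes by an amount of order $c\varrho^s$.

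For (ii), take $\delta=c\,\varrho^s\chi_1(t)\chi_2(z/\varrho)$ with $\varrho=n^{-1/(2s+1)}$. Here $\chi_1,\chi_2\ge0$ are bumps, $\chi_1$ is supported in $(0,\Delta)$, and $\chi_2(0)>0$. Then $n\|\delta\|_{-a}^2\le n\|\delta\|^2\lesssim c^2$, and the Marshallian surplus changes by an amount of order $c\varrho^s$.

In the nonseparable model, take $(X,V)$ uniform and $q_0=g_0+\bar q(\alpha-\frac12)/4$. Perturb $q_0$ by $\delta(x)\chi_3(\alpha)$. Here $\delta$ is as above, with $a=0$ and the path of the chosen type, and $\chi_3\ge0$ is a bump in $(0,1)$ that is positive at that type. By (A.11), the squared Hellinger distance is $O(\|\delta\|^2)$, and the same argument applies. □
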